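# On the regret of reducing ranked retrieval to binary classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieving a ranked list from $n$ labels is often reduced to binary prediction. Such a reduction is judged by its running time and by its regret ratio, the factor by which it can amplify binary regret. For lists of length one, error-correcting tournaments achieve logarithmic time and a constant ratio. We extend this guarantee to lists of every length. For each $k$, we construct a randomized tournament of depth $O(\log n)$ whose regret ratio for hit rate at $k$ is an absolute constant. Every other position-based metric, including reciprocal rank and discounted cumulative gain, admits a constant ratio in depth $O(\log n\log\log n)$. We also determine the price of serving several cutoffs with one ranking. Up to absolute constants, the best ratio of any reduction is one plus an explicit entropy of the set of cutoffs. It is constant for geometrically spaced cutoffs and $\Theta(\log n)$ for all cutoffs together.

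## 1 Introduction

Tagging, recommendation and database search all ask for a few relevant labels among very many. Three families of methods reduce such tasks to binary prediction. *Output codes* estimate label probabilities from many binary regressions. *Label trees* multiply estimates along a path. *Tournaments* skip probability estimation and learn the outcomes of pairwise matches. This paper concerns tournaments.

**Related work.** Probabilistic output codes give a multiclass regret bound that is independent of $n$, but they take linear time and the bound involves a square root [1]. Label trees train in logarithmic time, but their bounds grow with the depth [2], and those for precision at $k$ also involve a square root [3, 4].

Beygelzimer, Langford and Ravikumar [5] asked for a consistent reduction that has no square root, runs in logarithmic time and uses only pairwise comparisons. Their error-correcting tournaments meet all three requirements with a constant ratio when a single label is predicted. Linear regret bounds are also known for pairwise misranking [6, 7], with decoders that examine every item. To our knowledge, the questions of [5] have remained unanswered for ranked lists.

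Sorting and selection with faulty comparisons have been studied for random faults and for a bounded number of faults [8, 9]. A regret bound must hold for any number of adversarial faults, with damage proportional to their *average* cost.

We answer the three questions for the top $k$ labels, uniformly in $k$. We then treat arbitrary position-based metrics, and characterize the optimal ratio for every set of cutoffs. The lower bound in this characterization covers adaptive and randomized reductions of unlimited running time.

Several ingredients are classical. Training a match on the labels that reach it comes from [5]. We use logarithmic-depth sorting networks [10], the zero–one principle [11], and selection by narrowing a set of undecided items [12, 13]. Stopping at a random time is familiar from online-to-batch conversion [14]. Entropy also governs the comparison complexity of multiple selection [15], and our lower bound uses weight-balanced splitting [16].

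## 2 Problem setting and state-of-the-art

### 2.1 Ranked retrieval

An example is a pair $(x,y)$, where $y\in[0,\infty)^n$ lists the gains of the labels. Assume $s=\mathbb E\|y\|_1<\infty$. A ranking $\pi$ places label $\pi(j)$ at position $j$. A *discount* is a vector with $1\ge w_1\ge\dots\ge w_n\ge0$, and it defines the utility
$$U_w(y,\pi)=\sum_{j=1}^n w_j\,y_{\pi(j)}.$$
The regret $\mathcal R_w$ of a ranker is the best possible expected utility minus its own.

The discount consisting of $k$ ones followed by zeros is called the *cutoff* $k$. For one-hot $y$ it gives the hit rate HR@$k$, with $s=1$. Dividing a binary relevance vector by $k$, or by its number of ones, gives precision or recall at $k$. The choices $w_j=1/j$ and $w_j=1/\log_2(1+j)$ give reciprocal rank and discounted cumulative gain. Logarithms inside $O(\cdot)$ are taken to be at least one.

### 2.2 Reductions to binary classification

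**Reductions.** A reduction has a finite ordered set $V$ of binary problems, and a classifier is a map $f(x,v)\in\{-1,+1\}$. Given $(x,y)$, the training procedure emits weighted binary examples $((x,v),z)$. As is standard for adaptive reductions [17], the examples for $v$ may depend on $f$ only through problems preceding $v$. The decoder computes a ranking from calls to $f(x,\cdot)$. Both procedures may be randomized.

The expected total weight is assumed finite. Normalizing it to one gives a binary classification problem, from which the weights can be removed by rejection sampling [18]. Let $\sigma_v(x)$ be the expected sum of $z$ times weight over the examples emitted for $v$, given $x$. The excess classification error of $f$ is
$$\mathcal R_{\rm bin}=\frac{\mathbb E\sum_v[-f(x,v)\sigma_v(x)]_+}{\mathbb E[\text{total weight}]},\tag{1}$$
with $0/0=0$. The reduction has **ratio $C$** for a family $\mathcal W$ of discounts if
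$$\mathcal R_w\le C\,s\,\mathcal R_{\rm bin}$$
for every distribution, every classifier and every $w\in\mathcal W$. The factor $s$ accounts for the scale of the gains.

**Tournaments.** Label $i$ starts on wire $i$, and smaller indices are *higher*. A *gate* takes the labels on two wires, puts the winner on the higher wire and the loser on the lower one, and carries a weight. A *layer* is a set of gates on disjoint wires. A *tournament* is a sequence of layers drawn using coins independent of the data. Its *depth* is the maximum number of layers, and the final order of the labels is the ranking.

A binary problem consists of a gate together with the coins tossed up to its layer. The classifier decides whether the gate keeps or exchanges its inputs. Training follows each label $i$ with $y_i>0$ through the tournament. At a gate of weight $\lambda$, it emits an example of weight $\lambda y_i$ whose target is the decision that makes $i$ win. To find the label at a given position, the decoder follows that wire backwards. Both operations use at most one classifier call per layer.

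The coins need only be tossed once. One draws a layer, trains its classifiers, and then draws the next layer. At most $n/2$ classifiers are trained per layer, and all expectations include the coins.

**Baselines.** Running $k$ error-correcting tournaments in succession loses a factor $k$ in training time and in the direct bound on the ratio. A sorting network with equal weights has ratio $O(\log n)$, by Lemma A.1(c) below. The task is to remove both dependencies.

## 3 Theoretical analysis of tournaments

### 3.1 Bayes-risk analysis

Fix $x$ and put $\eta=\mathbb E[y\mid x]$. Sorting $\eta$ is optimal for every discount. Hence the conditional regret $\rho_w=\max_{\pi'}U_w(\eta,\pi')-U_w(\eta,\pi)$ satisfies
$$\rho_w=\sum_{k=1}^n(w_k-w_{k+1})\rho_k,\qquad w_{n+1}=0,\tag{2}$$
where $\rho_k$ is the conditional regret for cutoff $k$.

A *strategy* is any rule that decides the gates of each layer from the coins tossed so far. Every classifier defines a strategy at $x$. For one run, with gate weights $\lambda_g$, set
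$$R=\sum_g\lambda_g[\eta_{\text{loser}(g)}-\eta_{\text{winner}(g)}]_+,\qquad Z=\sum_g\lambda_g(\eta_{\text{loser}(g)}+\eta_{\text{winner}(g)}).$$
Averaging over $x$ and the coins turns (1) into $\mathcal R_{\rm bin}=\mathbb ER/\mathbb EZ$.

A tournament is **$A$-robust** for $\mathcal W$ if, for every $\eta\ge0$ and every strategy,
$$\mathbb E\rho_w\le\mathbb ER\quad(w\in\mathcal W),\qquad \mathbb EZ\le A(\|\eta\|_1+\mathbb ER).\tag{3}$$
The second inequality prevents a classifier from diluting its errors by sending valuable labels through many heavy gates.

**Lemma 3.1.** *An $A$-robust tournament has ratio $2A$. It suffices to verify (3) for $\eta\in\{0,1\}^n$.*

The proof is in Appendix A.

**Illustrative example.** Take a single-elimination tournament with unit weights and one label that is certainly correct. A classifier that errs only in the final has binary regret $1/\log_2n$ and HR@1 regret $1$. Appending light layers of comparisons does not obviously help, since the last one is again cheap to corrupt.

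Suppose instead that two labels play repeatedly, and that the last match is chosen uniformly among $D$ possibilities. An error in any one match then determines the outcome with probability only $1/D$. Our constructions combine this random stopping rule with layers that quickly repair earlier errors.

### 3.2 Regret analysis

The first result concerns one cutoff.

**Theorem 3.2 (Constant ratio for the top $k$).** *There is an absolute constant $A_0$ such that, for all $1\le k\le n$, some tournament of depth $O(\log n)$ is $A_0$-robust for cutoff $k$.*

The proof is in Appendix B. In particular, the HR@$k$ regret is at most $2A_0\mathcal R_{\rm bin}$. Training takes $O(\log n)$ calls per relevant label, and retrieval takes $O(k\log n)$ calls. A decoder with a finite ratio must be able to return each $k$-subset with certainty, so it needs $\log_2\binom nk$ calls in the worst case. The retrieval cost is therefore of optimal order for $k\le n^{0.99}$.

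The second result covers general discounts.

**Theorem 3.3 (Arbitrary metrics).** *Consider discounts that vanish after position $k\le n$.*

1. *For any $r$ such discounts, there is a tournament with ratio $O(\log r)$ and depth $O(\log n+\log k\cdot\log(r\log k))$.*
2. *For all such discounts together, there is a tournament with ratio $O(\log k)$ and depth $O(\log n)$.*

Appendix C contains the proof. Every individual metric thus has a constant ratio. The last result shows that the growth with $r$ is unavoidable, and identifies which combinations of cutoffs cause it.

Let $K\subseteq\{1,\dots,n-1\}$ be nonempty. Cutting $\{1,\dots,q\}$ after each element of $K$ gives nonempty *cells* of sizes $q_1,q_2,\dots$. Define
$$H_q=\sum_i\frac{q_i}{q}\log_2\frac q{q_i},\qquad H(K)=\max_{q\le n}H_q.$$

**Theorem 3.4 (Optimal ratio for a set of cutoffs).** *Every reduction has ratio at least $(1+H(K))/7$ for the cutoffs in $K$, even when $y$ is one-hot. Some tournament of depth $O(\log^2n)$ has ratio $O(1+H(K))$.*

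Both bounds are proved in Appendix D. For $K=\{1,\dots,r\}$ we have $H(K)=\log_2(r+1)$, so both ratios in Theorem 3.3 are of optimal order for $r,k<n$. If each cutoff is at least twice the previous one, the $j$-th cell from the end has relative size at most $2^{2-j}$, and $H(K)=O(1)$. The cutoffs $1,2,5,10,20,50,\dots$ can therefore all be served with one constant ratio.

## 4 Discussion

All position-based metrics share a Bayes-optimal ranking, and each admits a regret transfer with an absolute constant. Nevertheless, no reduction attains such a constant for all of them. The set of metrics to be reported therefore matters when the binary problems are designed.

The results have limitations. The tournaments are randomized, their guarantees hold in expectation, and the constants are large. The lower bound concerns purely multiplicative guarantees and does not address bounds with an additive error. As with other regret reductions, nothing ensures that a particular model class can solve the induced problems well. We do not know whether Theorem 3.2 holds for deterministic reductions, or whether depth $O(\log n)$ suffices throughout Theorems 3.3 and 3.4.

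## A Proofs of basic properties

We use two facts about sorting networks. For every $m$, there is a fixed sequence of $O(\log m)$ layers that sorts $m$ values in nonincreasing order whenever the larger value wins each gate [10, 11]. There is also such a sequence with at most $m$ layers [11].

### A.1 Proof of Lemma 3.1

Average (3) over $x$. Since $\mathcal R_w\le\min\{s,\mathbb ER\}$,
$$\mathcal R_w\,\mathbb EZ\le A(s\,\mathcal R_w+\mathcal R_w\,\mathbb ER)\le2As\,\mathbb ER.$$
This proves the first claim if $\mathbb EZ>0$. Otherwise $\mathcal R_w\le\mathbb ER=0$.

For the second claim, fix the strategy and write $\eta=\int_0^\infty\mathbb 1[\eta>\theta]\,d\theta$. An order that sorts $\eta$ also sorts each indicator vector. Thus each of $\rho_w$, $R$, $Z$ and $\|\eta\|_1$ is the integral of its values at these indicator vectors. Integrating (3) proves the claim. ∎

From now on, labels are *ones* and *zeros*, and $N$ is the number of ones. A *fault* is a gate at which a zero beats a one, so $R$ is the total weight of the faults. We use two conventions.

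*Scaling.* If $\mathbb E\rho_w\le\alpha\,\mathbb ER$ with $\alpha\ge1$, and $\mathbb EZ\le A(N+\mathbb ER)$, then multiplying all weights by $\alpha$ gives an $\alpha A$-robust tournament.

*Padding.* We may increase $n$. Put zeros on the added bottom wires, and let every gate touching those wires keep its inputs. None of these gates is a fault. Deleting them preserves $\rho_w$ and $R$ and does not increase $Z$.

### A.2 Deficiencies

At any moment, let $S(c)$ count the ones on the first $c$ wires. For an interval of wires $I=(l,l']$ and an integer cut $c\in[l,l']$, define
$$d_I(c)=\min\{\text{number of zeros on }(l,c],\ \text{number of ones on }(c,l']\}.$$
The cut is *interior* if $l<c<l'$. For the full interval, write $d(c)=\min\{N,c\}-S(c)$. At the end of a run, $d(c)=\rho_c$.

If $I$ contains $N_I$ ones, its *boundary* is $\beta_I=l+N_I$. The first count in $d_I(c)$ minus the second equals $c-\beta_I$.

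**Lemma A.1.**

*(a) A gate crossing $c$ changes $S(c)$ by*
$$\mathbb 1[\text{higher input is zero and lower input is one}]-\mathbb 1[\text{fault}].$$
*If the gate lies in $I$, it changes $d_I(c)$ by the opposite amount.*

*(b) At every moment,*
$$d(c)\le\max\{d(l),\ \min\{N,c\}-S(l')\}+d_I(c)\le\max\{d(l),d(l')\}+d_I(c).$$

*(c) Suppose a tournament begins with a sorting network. At every moment after that network, each $d_I(c)$ is at most the number $F$ of faults so far.*

*Proof.* Part (a) follows by checking the four possible inputs.

For (b), the definition gives $S(c)=\min\{S(l)+c-l,\ S(l')\}-d_I(c)$. Now use $\min\{N,c\}-(c-l)\le\min\{N,l\}$.

For (c), compare the run with a fault-free run through the same gates. The map $(u,v)\mapsto(\max\{u,v\},\min\{u,v\})$ does not increase $\ell_1$ distances. A fault applies this map and then changes two coordinates. The two runs therefore differ on at most $2F$ wires.

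The fault-free run becomes sorted and stays sorted. Hence the actual run has at most $F$ zeros on the first $N$ wires and at most $F$ ones on the others. The first count in $d_I(c)$ is at most $F$ if $c\le N$, and the second is at most $F$ otherwise. ∎

### A.3 Randomly stopped stages

A *stage of length $D$ and weight $\lambda$* plays $\tau$ independent random layers, where $\tau$ is independent and uniform on $\{D+1,\dots,2D\}$. Every gate in layer $t$ has weight
$$\frac{\lambda}{D\Pr(\tau\ge t)}\ \ge\ \frac\lambda D.$$
We generate $\tau$ by stopping after layer $t>D$ with probability $1/(2D-t+1)$. In layer $t$, the strategy thus knows only that $\tau\ge t$.

Condition on everything before the stage. Consider the *unstopped run*, in which all $2D$ layers are played, and let $F_t$ count its faults in layer $t$. The actual stage consists of the first $\tau$ layers of this run, and $\tau$ is independent of the run. If the wires of the stage hold $N'$ ones, then
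$$\mathbb ER_{\rm stage}=\frac\lambda D\sum_{t=1}^{2D}\mathbb EF_t,\qquad \mathbb EZ_{\rm stage}\le2\lambda N'.\tag{4}$$

A *random matching* of an interval of $m$ wires is drawn as follows. Choose a uniform residue $z$ modulo $m$, and pair distinct wires $i,i'$ when $i+i'\equiv z$. Each pair is matched with probability $1/m$.

**Lemma A.2.** *Run a stage of length $D$ and weight $\lambda$ whose layers are random matchings of $I$. Let $|c-\beta_I|\ge\gamma|I|>0$, and let $d_0$ be the initial value of $d_I(c)$. At the end of the stage,*
$$\mathbb E\,d_I(c)\le e^{-\gamma D}d_0+\frac{\mathbb ER_{\rm stage}}{\gamma\lambda}.$$

*Proof.* Let $d_t$ be the value after $t$ layers of the unstopped run. The two counts defining $d_{t-1}$ differ by at least $\gamma|I|$, so their product is at least $\gamma|I|d_{t-1}$. In conditional expectation, layer $t$ therefore has at least $\gamma d_{t-1}$ gates pairing a zero above the cut with a one below it. Lemma A.1(a) gives
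$$\mathbb Ed_t\le(1-\gamma)\,\mathbb Ed_{t-1}+\mathbb EF_t.$$
Consequently,
$$\mathbb Ed_t\le(1-\gamma)^td_0+\sum_{u\le t}(1-\gamma)^{t-u}\,\mathbb EF_u.$$
Average over $D<t\le2D$, sum the geometric series, and apply (4). ∎

## B Proof of the constant ratio for one cutoff

### B.1 Bringing the relevant labels near the top

Let $n=2^m\ge8$. Choose an integer $h=O(\log n)$ that is at least $2000$, at least $24\ln n$, and at least the depth of a sorting network on $n$ wires. Write $B_j=(2^{j-1},2^j]$.

The **opening** has two steps.

1. Run the sorting network with gate weights $1/h$.
2. Run a stage of length $h$ and weight $1$. In each layer, choose a parity uniformly at random. For every $j\in\{2,\dots,m-1\}$ of that parity, use a random matching of $B_j\cup B_{j+1}$.

For $2\le j\le m$, define
$$G_j=\big[\min\{N,2^{j-2}\}-S(2^j)\big]_+,\qquad G=\max_jG_j.$$
Note that $G_m=0$.

**Lemma B.1.** *At the end of the opening, $\mathbb EG\le12\,\mathbb ER$ and $\mathbb EZ\le3N$.*

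*Proof.* The bound on $Z$ follows from the choice of $h$ and (4).

*Step 1: One layer.* Condition on the past, and put $\Delta_j=[G_j-G_{j+1}]_+$. Suppose $G_j>0$. Then $S(2^j)<2^{j-2}$, so $B_j$ has at least $2^{j-2}$ zeros. Also, $S(2^{j+1})-S(2^j)\ge\Delta_j$, so we can designate $\Delta_j$ ones in $B_{j+1}$. Each is paired with a zero of $B_j$ with probability at least
$$\frac12\cdot\frac{2^{j-2}}{3\cdot2^{j-1}}=\frac1{12}.$$
Let $P_j\le\Delta_j\le G_j$ count the designated ones so paired, and let $F^{(j)}$ count the faults crossing the cut $2^j$. By Lemma A.1(a), the new value satisfies $G_j'\le G_j-P_j+F^{(j)}$. If $G_j=0$, the same inequality holds with $P_j=0$. Thus
$$\mathbb EG_j'\le G_j-\tfrac1{12}[G_j-G_{j+1}]_++\mathbb EF^{(j)}.\tag{5}$$
Each gate crosses at most one of these cuts.

*Step 2: The first $h$ layers.* Let $F_0$ count the faults in the sorting network. By Lemma A.1(c), the vector $g=(G_2,\dots,G_{m-1})$ at the start of the stage has all entries at most $F_0$.

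Define $(Tg)_j=\frac{11}{12}g_j+\frac1{12}g_{j+1}$, with $g_m=0$. By (5), the expected vector evolves at most as under $T$, with the expected faults added at each step. On nonnegative vectors, $T$ does not increase $\sum_jg_j$, and it multiplies $\sum_j2^jg_j$ by at most $23/24$.

Let $\Phi_t=\sum_jG_j$ after $t$ layers of the unstopped run. Then
$$\mathbb E\Phi_h\le ne^{-h/24}F_0+\sum_{t=1}^h\mathbb EF_t\le F_0+\sum_{t=1}^h\mathbb EF_t.$$

*Step 3: The remaining layers.* Since $G_m=0$, we have $\sum_j[G_j-G_{j+1}]_+\ge G$. Write $G(t)$ for the value of $G$ after $t$ layers. Summing (5) over $j$ gives
$$\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}-\tfrac1{12}\mathbb EG(t-1)+\mathbb EF_t.$$
Sum over $h<t\le2h$, and use Step 2 and $\Phi_{2h}\ge G(2h)$. This yields
$$\frac1h\sum_{t=h+1}^{2h}\mathbb EG(t)\le\frac{12}h\Big(F_0+\sum_{t=1}^{2h}\mathbb EF_t\Big)=12\,\mathbb ER.$$
The left side is the expected value of $G$ when the stage stops. ∎

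### B.2 Proof of Theorem 3.2

By padding, assume that $n$ is a power of two and $n\ge8k$. This increases $n$ by at most a constant factor. Put $D=\lceil256\ln h\rceil$, so that $D\le h$.

Set $a_0=k$ and $a_{j+1}=\lceil a_j/16\rceil$. Let $J$ be the first index with $a_J\le16$ or $2^J\ge h$. Then $2^J\le2h$, and
$$a_j/16\le a_{j+1}\le a_j/8\qquad(j<J).$$
Define nested intervals by $I_0=(0,8k]$ and $I_j=(k-a_j,k+a_j]$ for $j\ge1$. The tournament has three parts.

1. Run the opening.
2. For $j=0,\dots,J-1$, run a stage of random matchings of $I_j$, with length $D$ and weight $2^j$.
3. Run a sorting network on $I_J$ with unit gate weights.

Either $|I_J|\le128$ or $h\le2^J$, so the last network can be chosen with depth at most $\min\{h,128\cdot2^J\}$. The total depth is $O(h+\log^2h)=O(\log n)$. Every gate has weight at least $1/h$, so the total number of faults satisfies $F\le hR$.

*Step 1: Errors of the stages.* Let $N_j$ be the number of ones in $I_j$ when work on that interval begins, and let $\beta_j=k-a_j+N_j$ be its boundary. Neither changes afterwards.

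For $j<J$, write $b=a_{j+1}$. At the end of stage $j$, let $e_j$ count the zeros of $I_j$ on wires at most $\beta_j-b$, together with its ones on wires greater than $\beta_j+b$. Thus
$$e_j=d_{I_j}(\beta_j-b)+d_{I_j}(\beta_j+b),$$
where a cut outside the interval contributes zero.

Since $b/|I_j|\ge1/128$, Lemmas A.1(c) and A.2 give
$$\mathbb Ee_j\le2h^{-2}\,\mathbb EF+256\cdot2^{-j}\,\mathbb ER_j,$$
where $R_j$ is the weight of the faults in stage $j$. Using $\sum_{j<J}2^j\le2h$, we obtain
$$\sum_{j<J}2^j\,\mathbb Ee_j\le260\,\mathbb ER.\tag{6}$$

*Step 2: Regret.* Let $\delta_j$ be the final value of $d_{I_j}(k)$. We claim that $\delta_j\le\delta_{j+1}+e_j$.

At the end of the run, let $\alpha$ count the zeros on $(k-b,k]$ and let $\omega$ count the ones on $(k,k+b]$. Then $\delta_{j+1}=\min\{\alpha,\omega\}$. Wires outside these two intervals are untouched after stage $j$.

Suppose $\beta_j\le k$. Then $\delta_j$ is the number of ones of $I_j$ below the cut $k$, which is at most $e_j+\omega$. It also equals the number of zeros of $I_j$ above the cut, minus $k-\beta_j$. At most $e_j+k-\beta_j$ of those zeros lie on wires up to $k-b$, so $\delta_j\le e_j+\alpha$. This proves the claim when $\beta_j\le k$. The other case follows by reversing the wires and exchanging zeros with ones.

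Choose $i\ge2$ with $k\le2^{i-2}<2k$. At the end of the opening,
$$N_0\ge S(2^i)\ge\min\{N,k\}-G.$$
Therefore
$$\rho_k\le G+\delta_0\le G+\sum_{j<J}e_j+\delta_J.$$
Lemma A.1(c), applied to the last network, gives $\delta_J\le R$. Together with Lemma B.1 and (6), this yields $\mathbb E\rho_k\le273\,\mathbb ER$.

*Step 3: Total weight.* If $N_j\le a_j-2b$, then $\beta_j+b\le k-b$. Every one in $I_{j+1}$ is then counted by $e_j$. Otherwise $N_j>6b$, and $N_{j+1}\le2b\le N_j/3$. In both cases,
$$2^{j+1}N_{j+1}\le\tfrac23\,2^jN_j+2^{j+1}e_j.$$
Summing and applying (6) gives
$$\sum_{j\le J}2^j\,\mathbb EN_j\le3N+1560\,\mathbb ER.$$
By Lemma B.1, (4) and the depth of the last network,
$$\mathbb EZ\le3N+128\sum_{j\le J}2^j\,\mathbb EN_j=O(N+\mathbb ER).$$
Scaling all weights by $273$ completes the proof. ∎

We call this tournament a *selector*. It can be run on any interval $I$ at any interior cut $c$. Its *error* $\epsilon_I$ is the value of $d_I(c)$ when it finishes. If its weights are multiplied by $\theta>0$, then, conditionally on the past,
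$$\theta\,\mathbb E\epsilon_I\le\mathbb ER_I,\qquad \mathbb EZ_I\le A_0(\theta N_I+\mathbb ER_I).\tag{7}$$
Selectors on disjoint intervals can run in parallel with independent coins. Conditioning on the coins of the others shows that (7) still holds for each.

## C Proof of the bounds for arbitrary metrics

*Proof of Theorem 3.3.* For an interval $I$, let $\mu_w(I)$ be the sum of $w_c-w_{c+1}$ over its interior cuts. Given $r$ discounts, put
$$\mu(I)=\sum_w\mu_w(I),\qquad\theta_I=\min\{1,\mu(I)\}.$$
Then $\mu_w(I)\le\theta_I$ for each $w$. Let $g\ge1$, with $g=O(\log k)$, bound the depth of a sorting network on at most $k$ wires. Set $L=\lceil\log_2(rg)\rceil$.

If $k<n$, first run a selector on $I=(0,n]$ at cut $k$, with multiplier $1$. Then process $(0,k]$ recursively, starting at level zero.

- If $\mu(I)=0$, do nothing.
- Otherwise, at a level below $L$, choose an interior cut such that both resulting intervals have $\mu$-value at most $\mu(I)/2$. A weighted median is such a cut. Run a selector there with multiplier $\theta_I$, and process both intervals at the next level.
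- Otherwise, at level $L$, run a sorting network with gate weights $\theta_I$. Let $\epsilon_I$ be its number of faults.

Intervals at one level are processed in parallel, which gives the stated depth.

The gates of an interval do not cross its endpoints or any previously selected cut. By Lemma A.1(b) and induction, the deficiency $d$ at either endpoint of an interval is at most the sum of the errors of its proper ancestors. Applying Lemma A.1(b) once more, with part (c) at level $L$, shows that every cut $c$ with $w_c>w_{c+1}$ satisfies
$$\rho_c\le\sum_{I:\ c\text{ is interior to }I}\epsilon_I.$$
Equations (2) and (7) now give
$$\mathbb E\rho_w\le\sum_I\mu_w(I)\,\mathbb E\epsilon_I\le\mathbb ER.$$

At level $\ell$, the intervals are disjoint and $\theta_I\le\min\{1,r2^{-\ell}\}$. These bounds sum to at most $\log_2r+3$. At level $L$ we have $g\theta_I\le1$. Hence
$$\mathbb EZ\le A_0\big((\log_2r+4)N+\mathbb ER\big)+N,$$
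and Lemma 3.1 proves part 1.

For part 2, follow the initial selector by a sorting network on $(0,k]$ with unit weights. Lemma A.1 and (7) give $\mathbb E\rho_c\le\mathbb ER$ for every $c\le k$, and $\mathbb EZ\le(A_0+g)(N+\mathbb ER)$. Apply (2) and Lemma 3.1. ∎

## D Proof of the optimal ratio for a set of cutoffs

### D.1 Lower bound in Theorem 3.4

Consider any reduction with a finite ratio $C$. Fix one input $x$ and use one-hot gains, so that $s=1$. A classifier is then a vector $b\in\{-1,+1\}^V$. For every label distribution, some $b$ has zero binary regret: choose its entries optimally in the order of $V$.

First, $C\ge1$. Take $c\in K$ and a zero-regret classifier for the uniform distribution on $\{1,\dots,c\}$. Its top $c$ labels must be $\{1,\dots,c\}$ almost surely. When the true label is always $n$, the same classifier has ranking regret $1$ and binary regret at most $1$.

*Step 1: A hierarchy of cuts.* Choose $q$ with $H_q=H(K)$. Starting from $(0,q]$, recursively split each interval that has an interior cut in $K$ at such a cut closest to its midpoint. The leaves are the cells.

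Enumerate the split intervals as $I_1,I_2,\dots$, with parents before children. Let $m_u$ be the size of the smaller part of $I_u$. Each split contributes at most one bit of conditional entropy, so $qH_q\le\sum_u|I_u|$.

If $m_u<|I_u|/4$, one cell covers the middle half of $I_u$, and the chosen cut is an endpoint of that cell. Each cell plays this role at most twice. Such intervals therefore have total length at most $4q$, and
$$qH_q\le4\sum_um_u+4q.\tag{8}$$

*Step 2: A nearly uniform distribution.* Let $\chi_u\in\mathbb R^q$ equal $+1$ on the first part of $I_u$, $-1$ on the second part, and zero elsewhere. For small $\varepsilon>0$, give labels $1,\dots,q$ probabilities proportional to
$$p^\varepsilon=\mathbf 1+\sum_u\varepsilon^u\chi_u,$$
and give all other labels probability zero. For small enough $\varepsilon$, the probabilities decrease strictly from each cell to the next.

There are finitely many classifiers, so a single $b$ has zero binary regret along a sequence $\varepsilon\to0$. Fix this $b$ and this sequence. For every $c\in K$ with $c<q$, its top $c$ labels are $\{1,\dots,c\}$ almost surely.

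Let $\sigma_v\in\mathbb R^q$ list the expected signed weights emitted for problem $v$ under $b$, one entry for each true label. Let $z$ be the sum, over these $q$ labels, of the expected total weight emitted. Then
$$\sum_v\|\sigma_v\|_1\le z.\tag{9}$$
Let $V_u$ contain the problems $v$ for which the lowest-order nonzero term of $\langle\sigma_v,p^\varepsilon\rangle$ has degree $u$ in $\varepsilon$. The sets $V_u$ are disjoint.

*Step 3: Reversing one split.* Keep $b$, but use probabilities proportional to $p^\varepsilon-2\varepsilon^u\chi_u$. The distribution of the decoder's output is unchanged. Exchanging $m_u$ labels between the two parts of $I_u$ shows that its regret at the corresponding cutoff is at least
$$\big(2m_u/q+o(1)\big)\varepsilon^u.$$

For $v\notin V_u$, the reversal does not alter the lowest-order nonzero term of the polynomial above, if it has one. Such a problem contributes no binary regret for small $\varepsilon$.

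We must have $z>0$, since otherwise the binary regret would vanish. As $\|\chi_u\|_\infty=1$, formula (1) gives
$$\mathcal R_{\rm bin}\le\Big(\frac1z\sum_{v\in V_u}\|\sigma_v\|_1+o(1)\Big)\varepsilon^u.$$
Letting $\varepsilon\to0$ yields
$$\frac{2m_u}q\le\frac Cz\sum_{v\in V_u}\|\sigma_v\|_1.$$
Sum over $u$ and apply (8) and (9). Together with $C\ge1$, this gives
$$C\ge\max\Big\{1,\frac{H(K)-4}2\Big\}\ge\frac{1+H(K)}7.\qquad∎$$

### D.2 Upper bound in Theorem 3.4

Pad to $n=2^m\ge8$, keeping $H=H(K)$ at its original value. The chain rule for entropy gives $H_q\le H+1$ for all $q$ after padding.

A *dyadic interval* has the form $(a2^j,(a+1)2^j]$. Call it *active* if it has an interior cut in $K$. We first show that
$$\sum_{\text{active }I\subseteq(0,2^i]}|I|\le2^i(H+6).\tag{10}$$
Consider the contribution of a cell of size $t$ in $(0,2^i]$. Intervals of length at least $t$ contribute at most $t(\log_2(2^i/t)+1)$ on that cell. An active interval cannot be contained in the cell, so at most two active intervals of each smaller length meet it. These contribute at most $4t$. Summing over the cells proves (10).

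The tournament runs the opening and then the following two phases. All selectors have multiplier $1$.

**Phase I.** For $i=0,\dots,m-1$ in order, run a selector at cut $2^i$ on
$$W_i=\big(\lfloor2^{i-1}\rfloor,\ \min\{n,2^{i+2}\}\big].$$

**Phase II.** Process the blocks $B_i=(2^{i-1},2^i]$ with $i\ge2$. First process those with even $i$ in parallel, and then those with odd $i$.

A block is processed in rounds, one for each dyadic length from $2^{i-1}$ down to $2$. In a round, the *active wires* are those in its active subintervals of the current length.

1. Run a selector at the midpoint of each of these subintervals.
2. Play two *guard layers*, one for each half of $B_i$. Map that half bijectively to $B_{i-1}$ by a uniform cyclic shift. Compare each of its active wires with its image, using gate weight $1$.

The set of active wires can only shrink from one round to the next. Each phase has depth $O(\log^2n)$.

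*Regret.* Call $0$, $n$ and the cuts of completed selectors *settled*. No later selector crosses a settled cut. In Phase I, the left endpoint of $W_i$ is settled, and the value of $S$ at its right endpoint $l'$ is unchanged since the opening. Thus $\min\{N,2^i\}-S(l')\le G$, with $G$ evaluated at the end of the opening. In Phase II, both endpoints of every selector are settled.

By Lemma A.1(a,b) and induction, every settled cut satisfies
$$d(c)\le G+\sum_{\text{selectors so far}}\epsilon_I+\text{number of guard faults so far}.$$
Every $c\in K$ is eventually settled, because it is either a power of two or the midpoint of an active interval inside a block. Lemma B.1 and (7) give $\mathbb E\rho_c\le12\,\mathbb ER$.

*Weight of Phase I.* Let $M_i$ be the number of ones in $W_i$ when its selector starts. The indices with $2^{i-1}\le N$ contribute at most $16N$ to $\sum_iM_i$, since $M_i\le2^{i+2}$. The next index contributes at most $N$.

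If $2^{i-1}>N$, all the ones in $W_i$ fit above its cut, so exactly $\epsilon_{W_i}$ of them remain below it. Thus $M_{i+1}$ equals $\epsilon_{W_i}$ plus the number of ones on wires entering Phase I for the first time. It follows that
$$\sum_iM_i\le18N+\sum_i\epsilon_{W_i}.$$
By (7), Phase I contributes $O(N+\mathbb ER)$ to $\mathbb EZ$.

*Weight of Phase II.* Condition on the past when processing of $B_i$ begins. The number $Y_i$ of ones in $B_{i-1}\cup B_i$ stays constant during this processing. These unions are disjoint within each parity, so $\sum_iY_i\le2N$.

Let $X_\ell$ count the ones on active wires at the start of round $\ell$. Let $T_i$ be the number of active wires summed over the rounds. By (10), $T_i\le2^i(H+6)$. There are two cases.

- If $Y_i>2^{i-3}$, then $\sum_\ell X_\ell\le T_i\le8(H+6)Y_i$.
- If $Y_i\le2^{i-3}$, at least half of $B_{i-1}$ always holds zeros. Each active one meets a zero in its guard layer with probability at least $1/2$. Writing $F'_\ell$ for the number of guard faults in round $\ell$, we have $\mathbb EX_{\ell+1}\le\frac12\mathbb EX_\ell+\mathbb EF'_\ell$. Hence $\sum_\ell\mathbb EX_\ell\le2Y_i+2\sum_\ell\mathbb EF'_\ell$.

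Let $R_i$ be the weight of all faults in the processing of $B_i$. By (7), its selectors contribute at most $A_0(\sum_\ell\mathbb EX_\ell+\mathbb ER_i)$ to $\mathbb EZ$. The lower inputs of its guard gates contribute $\sum_\ell\mathbb EX_\ell$.

There are $T_i$ guard gates, and the higher input of each is a one with conditional probability at most $Y_i/2^{i-2}$. These inputs contribute at most $4(H+6)Y_i$.

Summing over blocks and including the opening and Phase I gives
$$\mathbb EZ=O\big((1+H)N+\mathbb ER\big).$$
Scaling the weights by $12$ and applying Lemma 3.1 completes the proof. ∎
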